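# Optimal Rates in the Bayesian Donsker Theorem for Survival Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the right-censoring model, Castillo and van der Pas showed that histogram and wavelet priors yield a Bernstein–von Mises theorem for the cumulative hazard together with minimax supremum-norm contraction for the hazard. Their limit theorem comes without a rate. We determine the optimal rate and show that it is tied to the contraction radius. Among all priors whose posterior contracts at radius $\varepsilon$ around $\beta$-Hölder hazards, the smallest possible distance to the Gaussian limit is of exact order $\log n/(\sqrt n\,(\varepsilon\wedge1))$. This holds for every $\beta>0$ and every radius above a multiple of the minimax one, and Laplace wavelet priors attain the bound. For a class of non-conjugate histogram priors that includes the dependent Gamma prior, we find the exact order of the distance as a function of the number of bins. With enough bins, their credible bands for the survival function have coverage error $O(\log n/\sqrt n)$.

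## 1. Introduction

Credible bands for a survival curve are often computed from a piecewise constant prior on the hazard. Their use as confidence bands rests on a functional Bernstein–von Mises (BvM) theorem, or Bayesian Donsker theorem, which states that the rescaled posterior of the cumulative hazard approaches a time-changed Brownian motion. Such a theorem does not say how accurate the approximation is, nor how its accuracy depends on the prior. These are the questions studied here.

Kim and Lee [12] proved a Bayesian Donsker theorem for neutral to the right priors, using conjugacy. Castillo and van der Pas [7], building on the multiscale method of [4, 6], treated non-conjugate priors on the hazard and also obtained the minimax supremum-norm contraction rate. Ning and Castillo [16] carried this analysis to the Cox model. Adaptive versions in other models are given in [5, 18]. These BvM theorems are qualitative.

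Rates are known in some other settings. For the Dirichlet process without censoring, Lo [15] and Ray and van der Vaart [19] used the explicit posterior to obtain strong approximations. The rate in [19] is $\log n/\sqrt n$ for a Brownian bridge indexed by the empirical distribution function, and $n^{-1/4}(\log n)^{3/4}$ for the limiting bridge. Yano and Kato [22] bounded coverage errors of credible rectangles and bands in regression and white noise models. Rosa [20] recently applied Stein's method to semiparametric BvM theorems. We know of no earlier rate in the Bayesian Donsker theorem for non-conjugate hazard priors.

We make three contributions. First, we replace the $o_{P_0}(1)$ in the main theorem of [7] by its exact order, under weaker assumptions on the censoring and for a larger class of priors. Second, we prove a lower bound valid for all priors, which shows that fast contraction for the hazard and fast Gaussian approximation for its integral are in conflict. Third, we show that credible bands can be much more accurate than the Gaussian approximation itself.

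The upper bounds come from a coupling of the posterior with a Gaussian process. We use the passage from Stein kernels to transport distances due to Ledoux, Nourdin and Peccati [14] (see also Fathi [11]). A Haar decomposition of the kernel, in the spirit of the dyadic scheme of Komlós, Major and Tusnády [13], makes this bound sharp in supremum norm. Stein's method was used for strong embeddings in a different way by Chatterjee [8].

Sections 2 and 3 describe the model and the priors, and state the optimal rate. Section 4 contains the general results, which are discussed in Section 5. Proofs are in Sections 6–9.

## 2. The right-censoring model

Let $T$ be a survival time and $T^c\in[0,1]$ an independent censoring time. The data $X$ are $n$ independent copies $(Y_i,\delta_i)$ of $(T\wedge T^c,\mathbf 1\{T\le T^c\})$. A hazard $\lambda$ defines the log-hazard $r=\log\lambda$, the cumulative hazard $\Lambda=\int_0^\cdot\lambda$ and the survival function $S=e^{-\Lambda}$. True values carry the index $0$.

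Fix $\beta>0$ and $D\ge2$. Let $\mathcal H(\beta,D)$ be the set of functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $D$, the last one being Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant $D$. We write $\mathcal P$ for the set of laws $P_0$ such that

**(M)** $\quad r_0\in\mathcal H(\beta,D)$ and $P_0(T^c=1)\ge1/D$.

Unlike in [7], the censoring time need not have a density on $[0,1)$. In particular, purely administrative censoring is allowed. Under (M), both $\lambda_0$ and $M_0(t)=P_0(Y\ge t)$ are bounded away from $0$ and $\infty$ on $[0,1]$.

*Notation.* Set
$$N_n(t)=\frac1n\sum_i\delta_i\mathbf 1\{Y_i\le t\},\qquad \bar Y(t)=\frac1n\sum_i\mathbf 1\{Y_i\ge t\},\qquad \hat\Lambda_n(t)=\int_0^t\frac{dN_n}{\bar Y},$$
so that $\hat\Lambda_n$ is the Nelson–Aalen estimator. For a Brownian motion $W$, let
$$G(t)=W(U_0(t)),\qquad U_0(t)=\int_0^t\lambda_0/M_0 .$$
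The minimax supremum-norm rate for the hazard is $\varepsilon^*_{n,\beta}=(\log n/n)^{\beta/(2\beta+1)}$, see [7].

The inner product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_1,\|\cdot\|_2$ refer to Lebesgue measure on $[0,1]$. We write $\|f\|_{BV}$ for the sum of $\|f\|_\infty$ and the total variation of $f$. Unless otherwise stated, $n$ is large, and the constants $c,C$ and those implicit in $\lesssim,\asymp$ depend only on $\beta$, $D$ and the wavelet basis.

## 3. Priors and a first look at the results

### 3.1. Priors on the log-hazard

Let $K=2^L$ and $t_k=k/K$. The prior on $r$ has a positive Lebesgue density $\pi$ on a $K$-dimensional space $V_K$ of one of two types.

* **(H)** Histograms on the bins $I_1=[0,t_1]$ and $I_k=(t_{k-1},t_k]$, $2\le k\le K$.
* **(S)** The approximation space of a boundary-corrected CDV wavelet basis [9] of regularity larger than $\beta\vee1$.

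Our only assumption on $\pi$ is that, for some number $B\ge0$,

**(P)** $\quad\log\pi(r)-\log\pi(r')\le B\|r-r'\|_{BV}$ for all $r,r'\in V_K$ with $\|r'\|_\infty\le D+1$.

The basic example is the wavelet prior
$$r=\sum_{l,k}\sigma_lZ_{lk}\psi_{lk},\tag{1}$$
where the $\psi_{lk}$ are the Haar or CDV basis functions spanning $V_K$ and the $Z_{lk}$ are i.i.d. Further examples are in Section 4.4.

### 3.2. Frequentist assessment of the posterior

Let $d_{BL}$ be the bounded Lipschitz distance between laws of càdlàg paths, taken with respect to the supremum norm. Its test functions are the measurable $F$ with $\sup|F|+\mathrm{Lip}(F)\le1$. The *BvM error* of a prior $\Pi$ is
$$\Delta_n(\Pi)=d_{BL}\big(\mathcal L(\sqrt n(\Lambda-\hat\Lambda_n)\mid X),\ \mathcal L(G)\big).$$
For $\varepsilon<\infty$, let $\mathcal C_n(\varepsilon)$ be the set of all priors on hazards, of any form, such that
$$\sup_{P_0\in\mathcal P}E_0\,\Pi[\|\lambda-\lambda_0\|_\infty>\varepsilon\mid X]\le1/4 .$$
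Let $\mathcal C_n(\infty)$ be the set of all priors on cumulative hazards, with jumps allowed.

### 3.3. The optimal rate

Theorem 1 of [7] concerns the Haar prior (1) with Laplace coefficients. It gives $\Delta_n=o_{P_0}(1)$ for $K\asymp\sqrt n$ or $K\asymp\sqrt{n/\log n}$. For $\beta\le1$ and $K\asymp(n/\log n)^{1/(2\beta+1)}$, it gives contraction at radius $M_n\varepsilon^*_{n,\beta}$ for any $M_n\to\infty$. Both statements follow from Theorem 2 below. Our main result identifies the best that any prior can do on the two counts at once.

**Theorem 1.** *Let $\beta>0$. There are constants $M,n_0$ such that, for all $n\ge n_0$ and all $\varepsilon\in[M\varepsilon^*_{n,\beta},\infty]$,*
$$\inf_{\Pi\in\mathcal C_n(\varepsilon)}\ \sup_{P_0\in\mathcal P}E_0\Delta_n(\Pi)\ \asymp\ \frac{\log n}{\sqrt n\,(\varepsilon\wedge1)} .$$
*The lower bound holds at each $P_0\in\mathcal P$. The upper bound is attained by the prior (1) with standard Laplace coefficients, $\sigma_l=1$ and a suitable $K\asymp n(\varepsilon\wedge1)^2/\log n$. One takes the Haar basis if $\beta\le1$ or $K\ge(n/\log n)^{1/3}$, and a CDV basis otherwise.*

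Thus the best unconstrained BvM error is $\log n/\sqrt n$. The best error compatible with minimax contraction for the hazard is $\sqrt{\log n}\,(\log n/n)^{1/(4\beta+2)}$.

## 4. Main results

For a prior satisfying (P), define
$$\eta_n=\sqrt{\frac{\log n}{K}}+\frac{\sqrt n}{K^{1+\beta}}+\frac B{\sqrt n},\qquad \varepsilon_n=\frac{K\eta_n}{\sqrt n}=\sqrt{\frac{K\log n}{n}}+K^{-\beta}+\frac{BK}n .$$

### 4.1. Donsker theorem with a rate, and supremum-norm contraction

**Theorem 2 (histograms).** *Let $0<\beta\le1$. There are $\kappa,C>0$, depending only on $\beta$ and $D$, with the following property. Suppose $\Pi$ is of type (H) and satisfies (P), with*
$$K\ge1/\kappa,\qquad K(B+\log n)\le\kappa n .$$
*Then for each $P_0\in\mathcal P$, with $P_0$-probability at least $1-1/n$,*
$$\Delta_n(\Pi)\le C\eta_n\qquad\text{and}\qquad\Pi[\|\lambda-\lambda_0\|_\infty>C\varepsilon_n\mid X]\le1/n .\tag{2}$$

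If $\beta>1$, the theorem applies with $1$ in place of $\beta$. Higher smoothness is exploited by priors of type (S).

**Theorem 3 (smooth wavelets).** *Let $\beta\ge1$ and $a\ge1$. Suppose $\Pi$ is of type (S) and satisfies (P), with*
$$B\le a\log n,\qquad a^{-1}(n/\log n)^{1/(2\beta+1)}\le K\le a(n/\log n)^{1/3}.$$
*Then for $n\ge n_0$ and each $P_0\in\mathcal P$, (2) holds with $P_0$-probability at least $1-1/n$. Here $C$ and $n_0$ may also depend on $a$.*

The proofs produce couplings, so the bounds on $\Delta_n$ also hold for the Prokhorov distance.

### 4.2. Lower bounds

**Theorem 4.** *Let $P_0\in\mathcal P$ and let $\Pi$ be any prior on cumulative hazards.*

*(a) Whenever $\hat\Lambda_n(1)\le e^D+1$, we have $\Delta_n(\Pi)\gtrsim\log n/\sqrt n$.*

*(b) Whenever $\Pi[\|\lambda-\lambda_0\|_\infty\le\varepsilon\mid X]\ge1/2$, we have*
$$\Delta_n(\Pi)\gtrsim\frac{\log(2+\sqrt n\,\varepsilon)}{2+\sqrt n\,\varepsilon}.$$
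*This remains true if $\hat\Lambda_n$ is replaced by any other centering.*

*(c) Suppose $\beta\le1$, $\lambda_0(t)=1+t^\beta$, and $\Pi$ is supported on histograms with $K$ bins, where $2\le K\le n/\log n$. Then, with $P_0$-probability at least $1-1/n$,*
$$\Delta_n(\Pi)\gtrsim1\wedge\Big(\sqrt{\log n/K}+\sqrt n\,K^{-1-\beta}\Big).$$

The proof does not use Bayes' formula, so these bounds apply to any data-dependent distribution. For histograms with $K\asymp(n/\log n)^{1/(2\gamma+1)}$ and $\beta\le1$, part (c) shows that the condition $\gamma<\beta+1/2$ in [7, Corollary 1] cannot be weakened.

### 4.3. Coverage of credible bands

Let $\Theta$ stand for either $\Lambda$ or $S$, and let $\bar\Theta$ be its posterior mean. For $\alpha\in(0,1)$, let $R_n$ be the posterior $(1-\alpha)$-quantile of $\|\Theta-\bar\Theta\|_\infty$. The band $\bar\Theta\pm R_n$ is the one used in the simulations of [7].

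**Theorem 5.** *Under the conditions of Theorem 2, for a constant $C_\alpha$ depending only on $\alpha,\beta,D$,*
$$\sup_{P_0\in\mathcal P}\big|P_0(\|\Theta_0-\bar\Theta\|_\infty\le R_n)-(1-\alpha)\big|\le C_\alpha\zeta_n,\qquad\zeta_n=\frac{B+\log n}{\sqrt n}+\frac{\sqrt n}{K^{1+\beta}} .$$

The term $\sqrt{\log n/K}$ is absent from $\zeta_n$. The reason is that the posterior and the sampling distribution of its mean are both close to the same discretised Gaussian process.

### 4.4. Applications to histogram and wavelet priors

Call a positive density on $\mathbb R$ *regular* if its logarithm is concave or Lipschitz. In this subsection, constants may also depend on the fixed densities defining the prior.

**Lemma 1.** *Condition (P) holds in the following cases.*

*(i) For the prior (1), with $Z_{lk}$ Gaussian or with a log-Lipschitz density, one can take $B\lesssim1$ if $\sigma_l=1$, and $B\lesssim\log K$ if $\sigma_l\ge2^{-l/2}$.*

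*(ii) For histograms whose log-heights $r_1,\dots,r_K$ form a random walk with regular initial and step densities, one can take $B\lesssim1$.*

*(iii) For histograms with i.i.d. log-heights having a regular density, one can take $B\lesssim K$.*

Case (ii) includes the dependent Gamma, log-normal and log-Laplace priors of [7]. The results of [7] for the first two require $\beta>1/2$.

**Corollary 1.** *Let $0<\beta\le1$ and let $\Pi$ be a histogram prior as in (i) or (ii). There is $\kappa'>0$ such that, for $1/\kappa'\le K\le\kappa'n/\log n$,*
$$\sup_{P_0\in\mathcal P}E_0\Delta_n(\Pi)\asymp1\wedge\Big(\sqrt{\log n/K}+\sqrt n\,K^{-1-\beta}\Big).$$

With $x_n=\log n/n$, three choices of $K$ give the following orders for these priors.

| Number of bins | Contraction radius (upper bound) | BvM error (exact order) | Coverage error (upper bound) |
|---|---|---|---|
| $x_n^{-1/(2\beta+1)}$ | $\varepsilon^*_{n,\beta}$ | $x_n^{1/(4\beta+2)}\sqrt{\log n}$ | $x_n^{1/(4\beta+2)}\sqrt{\log n}$ |
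| $x_n^{-1/2}$ | $x_n^{(1/4)\wedge(\beta/2)}$ | $x_n^{(1/4)\wedge(\beta/2)}\sqrt{\log n}$ | $x_n^{\beta/2}\sqrt{\log n}$ |
| small multiple of $x_n^{-1}$ | $1$ | $\log n/\sqrt n$ | $\log n/\sqrt n$ |

The middle row is the default choice recommended in [7]. For Lipschitz hazards, its coverage error is $O(\log n/\sqrt n)$ although its BvM error is of order $n^{-1/4}(\log n)^{3/4}$.

## 5. Discussion

Theorem 4(b) holds at each hazard separately, so it also limits adaptive procedures. If a posterior contracts at radius $n^{-1/2}(\log n)^a$ at some hazard, with $a>0$, its BvM error there is at least of order $(\log n)^{-a}$. Adaptation down to nearly parametric rates therefore excludes any polynomial rate in the Donsker theorem.

Some questions remain open. We do not claim that the coverage bound in Theorem 5 is sharp. For independent heights, $B\asymp K$, so Theorem 2 gives a vanishing BvM error only when $K=o(\sqrt n)$, and its contraction radius can then be larger than that of [7]. Finally, Theorem 3 covers the range of $\beta$ and $K$ needed for Theorem 1, but not smooth wavelet priors with $\beta<1$.

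## 6. Proofs

### 6.1. Preliminaries

Put $p=10\log n$ and $\chi_k=\mathbf 1_{[0,t_k]}$. For a real random variable $Z$, write $[Z]_p=(E|Z|^p)^{1/p}$. By Markov's inequality, $|Z|\le e[Z]_p$ outside an event of probability $n^{-10}$. We say that a bound holds for *typical data* if it holds with $P_0$-probability $1-O(n^{-2})$, uniformly over $\mathcal P$. The bounds on the data that we need are collected in Lemmas 3 and 4 of Section 9.

The log-likelihood and the score are
$$\ell_n(r)=n\int r\,dN_n-n\int\bar Ye^r,\qquad W_n(f)=\sqrt n\Big(\int f\,dN_n-\int f\bar Y\lambda_0\Big).$$
Let $f$ be predictable, with $\|f\|_\infty\le a$ and $\|f\|_2\le s$ for constants $a,s$. Then $t\mapsto W_n(f\mathbf 1_{[0,t]})$ is a martingale with jumps at most $a/\sqrt n$ and predictable variation $\int_0^tf^2\bar Y\lambda_0\le e^Ds^2$, see [2]. Bernstein's inequality for martingales [21, Lemma 2.1] gives, with probability at least $1-2e^{-p}$,
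$$\sup_t|W_n(f\mathbf 1_{[0,t]})|\lesssim s\sqrt p+ap/\sqrt n .\tag{3}$$
If $|f|\le a$ holds only for typical data, we apply (3) with $s=a$ to $f$ truncated at $\pm a$.

*A globally Lipschitz prior.* Let $\mathcal R=\{r\in V_K:\|r\|_\infty\le D+1\}$ and define
$$\log\bar\pi(r)=\inf_{r'\in\mathcal R}\{\log\pi(r')+B\|r-r'\|_{BV}\}.$$
This function is $B$-Lipschitz for $\|\cdot\|_{BV}$. By (P), we have $\pi\le\bar\pi$, with equality on $\mathcal R$.

Let $\bar\mu$ be the probability measure with density proportional to $e^{\ell_n}\bar\pi$, and let $\bar E$ denote its expectation. We check integrability below. The ratio $\int e^{\ell_n}\pi/\int e^{\ell_n}\bar\pi$ lies in $[\bar\mu(\mathcal R),1]$. Hence
$$\bar\mu(\cdot\cap\mathcal R)\le\Pi[\cdot\mid X]\le\bar\mu(\cdot)/\bar\mu(\mathcal R).\tag{4}$$
In particular, the total variation distance between $\bar\mu$ and the posterior is at most $\bar\mu(\mathcal R^c)$.

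*Reduction to the grid.* To prove Theorems 2 and 3, it suffices to couple $\lambda\sim\bar\mu$ with $G$, for typical data, so that outside an event of probability $O(n^{-2})$,
$$\|\lambda-\lambda_0\|_\infty\lesssim\varepsilon_n,\qquad\max_k|\sqrt n(\Lambda-\hat\Lambda_n)(t_k)-G(t_k)|\lesssim\eta_n .\tag{5}$$
Indeed, $\varepsilon_n$ is as small as we wish if $\kappa$ is small (Theorem 2) or $n$ is large (Theorem 3). The first bound then forces $r\in\mathcal R$, so by (4) the posterior may replace $\bar\mu$.

On each interval $[t_{k-1},t_k]$, the oscillation of $\sqrt n(\Lambda-\Lambda_0)$ is at most $C\sqrt n\,\varepsilon_n/K=C\eta_n$. The oscillation of $\sqrt n(\hat\Lambda_n-\Lambda_0)$ is $O(\sqrt{p/K})$ by Lemma 3. By the reflection principle, the same holds for $G$ outside an event of probability $O(Ke^{-p})$. So the second bound in (5) extends to all $t\in[0,1]$, and (2) follows.

In the proof of Theorem 2, no constant depends on $\kappa$, which is chosen last. Taking $\kappa$ small also forces $n$ to be large.

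### 6.2. Proofs of Theorem 1 and Corollary 1

Let $K$ be the largest power of two not exceeding $c_0n(\varepsilon\wedge1)^2/\log n$, where $c_0>0$ is small. Given $c_0$, choose $M$ so large that $K\ge(n/\log n)^{1/(2\beta+1)}$. By Lemma 1, $B\lesssim1$.

In the Haar case we have $K\ge(n/\log n)^{1/(2(\beta\wedge1)+1)}$, and Theorem 2 applies with $\beta\wedge1$. In the CDV case Theorem 3 applies. In both cases, with constants independent of $c_0$,
$$\eta_n\lesssim\sqrt{\log n/K},\qquad\varepsilon_n\lesssim\sqrt{K\log n/n}\le\sqrt{c_0}\,(\varepsilon\wedge1).$$
For small $c_0$ the prior therefore belongs to $\mathcal C_n(\varepsilon)$, and the upper bound follows.

For the lower bound with $\varepsilon\ge1$, use Theorem 4(a), whose hypothesis holds for typical data by Lemma 3. If $\varepsilon<1$ and $\Pi\in\mathcal C_n(\varepsilon)$, Markov's inequality shows that the hypothesis of Theorem 4(b) holds with probability at least $1/2$. Since $\varepsilon\ge M\varepsilon^*_{n,\beta}$, we have $\log(2+\sqrt n\varepsilon)\asymp\log n$. This proves Theorem 1.

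Corollary 1 follows from Theorem 2, Lemma 1 and Theorem 4(c), because $B/\sqrt n\lesssim\log n/\sqrt n\le\sqrt{\log n/K}$. ∎

### 6.3. A key proposition

The following is a variant of the transport bounds in [14, 11]. Its useful feature is that only the symmetric part of $A\sigma^\top$ is prescribed, so that $A$ can be adapted to the norm.

**Proposition 1.** *Let $Z,b$ be random vectors in $\mathbb R^K$ and $A$ a random $K\times K$ matrix, defined on one space and with finite $p$-th moments. Let $\sigma$ be a deterministic $K\times K$ matrix. Suppose that for all $f\in C_c^\infty(\mathbb R^K)$,*
$$E[(Z-b)\cdot\nabla f(Z)]=E\,\mathrm{tr}[\tau\nabla^2f(Z)],\qquad\tau=\sigma\sigma^\top+A\sigma^\top+\sigma A^\top.\tag{6}$$
*Let $\xi\sim N(0,I_K)$ be independent of $(Z,b,A)$. Then, for any norm $\|\cdot\|$ on $\mathbb R^K$, there is a coupling of $Z$ with $Z'\sim N(0,\sigma\sigma^\top)$ such that*
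$$\big[\|Z-Z'\|\big]_p\le\big[\|b\|\big]_p+2\big[\|A\xi\|\big]_p .$$

*Proof.* Let $Z_s=Z\cos s+\sigma\xi\sin s$ for $s\in[0,\pi/2]$. For $s<\pi/2$, apply (6) conditionally on $\xi$ to the function $z\mapsto f(z\cos s+\sigma\xi\sin s)$. This gives
$$E[Z\cdot\nabla f(Z_s)]=E[b\cdot\nabla f(Z_s)]+\cos s\;E\,\mathrm{tr}[\tau\nabla^2f(Z_s)].$$
For $H=\sigma$ or $H=A$, Gaussian integration by parts gives
$$E[H\xi\cdot\nabla f(Z_s)]=\sin s\;E\,\mathrm{tr}[H\sigma^\top\nabla^2f(Z_s)].$$
Combining these identities and using the symmetry of $\nabla^2f$, we find
$$\frac d{ds}Ef(Z_s)=E[v_s(Z_s)\cdot\nabla f(Z_s)],\qquad v_s(z)=-E[\,b\sin s+2A\xi\cos s\mid Z_s=z\,],$$
where $v$ is chosen jointly measurable.

Thus the laws of $Z_s$ form a weakly continuous solution of the continuity equation with velocity $v$, and $\int_0^{\pi/2}E\|v_s(Z_s)\|^pds<\infty$. Under these conditions, the superposition principle [1, Theorem 8.2.1] provides a random absolutely continuous curve $\gamma$ such that $\gamma_s$ has the law of $Z_s$ for every $s$, and $\dot\gamma_s=v_s(\gamma_s)$ for almost every $s$. By Minkowski's inequality and the conditional Jensen inequality,
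$$\big[\|\gamma_0-\gamma_{\pi/2}\|\big]_p\le\int_0^{\pi/2}\Big(\big[\|b\|\big]_p\sin s+2\big[\|A\xi\|\big]_p\cos s\Big)ds .$$
The pair $(\gamma_0,\gamma_{\pi/2})$ is the required coupling. ∎

For histograms, the matrix $A$ is built from a dyadic paraproduct. Let $H_k\subset V_K$ be spanned by the constant function and the $L$ Haar functions in $V_K$ whose support contains $I_k$. For $w\in V_K$, set
$$\|w\|_*=\max_k\ \sup\{\langle w,\varphi\rangle:\varphi\in H_k,\ \|\varphi\|_2=1\}.$$

**Lemma 2.** *(i) We have $\|w\|_*\le\|w\|_\infty\le\sqrt K\|w\|_*$. Moreover, there is a set $\Phi=-\Phi$ of at most $10K^4$ histograms $\varphi$, each with $\|\varphi\|_2=1$ and $\|\varphi\|_{BV}\lesssim\sqrt K$, such that $\|w\|_*\le2\max_{\varphi\in\Phi}\langle w,\varphi\rangle$ for all $w\in V_K$.*

*(ii) There are linear maps $\mathsf T_w:V_K\to V_K$, depending linearly on $w$, such that for all $f,g\in V_K$,*
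$$\langle\mathsf T_wf,g\rangle+\langle f,\mathsf T_wg\rangle=\int wfg,\qquad\max_k\|\mathsf T_w\chi_k\|_2\lesssim\|w\|_* .$$

*Proof.* (i) The first inequality is Cauchy–Schwarz, and the second holds because $\sqrt K\mathbf 1_{I_k}$ is a unit vector of $H_k$. Each unit vector of $H_k$ has $BV$-norm at most $C\sum_{l\le L}2^{l/2}\lesssim\sqrt K$. Take for $\Phi$ the union over $k$ of symmetric $1/2$-nets of the unit spheres of the $H_k$. Each net can be chosen with at most $2\cdot5^{L+1}$ points.

(ii) Let $\mathsf E_l$ be the operator of averaging over dyadic intervals of length $2^{-l}$, and let $\mathsf D_l=\mathsf E_{l+1}-\mathsf E_l$. Define
$$\mathsf T_wf=\tfrac12\,\mathsf E_0w\,\mathsf E_0f+\sum_{l=0}^{L-1}\big(\tfrac12\mathsf E_lw+\mathsf D_lw\big)\mathsf D_lf .$$
Expand $\int\mathsf E_{l+1}w\,\mathsf E_{l+1}f\,\mathsf E_{l+1}g$ using $\mathsf E_{l+1}=\mathsf E_l+\mathsf D_l$. The terms with one or three factors $\mathsf D_l$ integrate to zero. Summing over $l$ gives
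$$\int wfg=\mathsf E_0w\,\mathsf E_0f\,\mathsf E_0g+\sum_l\int\big(\mathsf E_lw\,\mathsf D_lf\,\mathsf D_lg+\mathsf D_lw\,\mathsf D_lf\,\mathsf E_lg+\mathsf D_lw\,\mathsf E_lf\,\mathsf D_lg\big).$$
The product $\mathsf E_lw\,\mathsf D_lf$ lies in the range of $\mathsf D_l$, and $\mathsf D_lw\,\mathsf D_lf$ lies in the range of $\mathsf E_l$. The stated identity follows.

Now fix $k$, and let $J_l$ be the dyadic interval of length $2^{-l}$ containing $I_k$. Then $|\mathsf D_l\chi_k|\le\mathbf 1_{J_l}$. Let $a_{-1}=|\int w|$, and for $0\le i<L$ let $a_i$ be the absolute value of the Haar coefficient of $w$ attached to $J_i$. We have $\sum_ia_i^2\le\|w\|_*^2$. On $J_l$ we have $|\mathsf E_lw|+|\mathsf D_lw|\le2\sum_{i\le l}2^{i/2}a_i$. Therefore
$$|\mathsf T_w\chi_k|\lesssim\sum_{l=0}^{L-1}z_l\,2^{l/2}\mathbf 1_{J_l},\qquad z_l=\sum_{i\le l}2^{-(l-i)/2}a_i .$$
Two applications of Young's convolution inequality yield
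$$\|\mathsf T_w\chi_k\|_2^2\lesssim\sum_{l,l'}2^{-|l-l'|/2}z_lz_{l'}\lesssim\sum_lz_l^2\lesssim\sum_ia_i^2 .\qquad∎$$

### 6.4. Proof of Theorem 2

Let $y$, $m$ and $\nu^0$ be the histograms obtained by averaging $\bar Y$, $M_0$ and $M_0\lambda_0$ over each bin. Let $\nu$ be the histogram with heights $\nu_j=K\int_{I_j}dN_n$. Set
$$\tilde\lambda=\nu/y,\qquad\tilde\Lambda=\int_0^\cdot\tilde\lambda,\qquad u=\nu^0/m^2,\qquad U=\int_0^\cdot u .$$
The number of events and the total exposure in bin $j$ are $d_j=n\nu_j/K$ and $e_j=ny_j/K$. In this notation, $\ell_n(r)=\sum_j(d_jr_j-e_j\lambda_j)$ with $\lambda_j=\exp(r_j)$.

Fix typical data as in Lemmas 3 and 4. Then $y,\nu,u\asymp1$. Since $y$ is monotone, $\|1/y\|_{BV}\lesssim1$. We also have $\|r\|_{BV}\le3\sum_j|r_j|$, and $d_j\ge3B+1$ for small $\kappa$. So $\bar\mu$ is well defined, and each $\lambda_j$ has moments of all orders under it.

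*Step 1: Laplace transforms.* As in [4, 7], we use a change of variables, which here can be carried out exactly. Let $\theta$ be a histogram with $\|\theta\|_\infty\le1/2$. Substituting $r+\log(1-\theta)$ for $r$ gives
$$\begin{aligned}\bar E\exp\sum_j\theta_j(e_j\lambda_j-d_j)&=\exp\Big(-\sum_jd_j\{\theta_j+\log(1-\theta_j)\}\Big)\,\bar E\,\frac{\bar\pi(r-\log(1-\theta))}{\bar\pi(r)}\\&\le\exp\Big(\sum_jd_j\theta_j^2+2B\|\theta\|_{BV}\Big).\end{aligned}$$
Take $\theta=\sqrt{p/n}\,\varphi/y^2$ with $\varphi\in\Phi$. Then $\sum_jd_j\theta_j^2\lesssim p$ and $\|\theta\|_{BV}\lesssim\sqrt{Kp/n}$, so that $\|\theta\|_\infty\le1/2$ for small $\kappa$. The exponent on the left equals $\sqrt{np}\,\langle(\lambda-\tilde\lambda)/y,\varphi\rangle$.

Let $\Xi\ge0$ be the maximum of these exponents over $\Phi$. Summing over $\Phi$ gives $\bar Ee^\Xi\le e^a$ with $a=C(p+B\sqrt{Kp/n})$. Since $x^p\le p^pe^x$ for $x\ge0$, it follows that $[\Xi]_p\le a+p$. By Lemma 2(i),
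$$\big[\|(\lambda-\tilde\lambda)/y\|_*\big]_p\lesssim s_n:=\sqrt{p/n}+B\sqrt K/n,\qquad\big[\|\lambda-\tilde\lambda\|_\infty\big]_p\lesssim\sqrt K\,s_n\lesssim\varepsilon_n .\tag{7}$$
Together with Lemma 4(a), this proves the first bound in (5) and shows that $\bar\mu(\mathcal R^c)\le n^{-10}$. By Lemma 4(a) again, the histogram $w=\lambda/y-u$ satisfies
$$\big[\|w\|_*\big]_p\lesssim s_n .\tag{8}$$

*Step 2: a Stein identity.* Let $Z_k=\sqrt n(\Lambda-\tilde\Lambda)(t_k)$ for $1\le k\le K$. Let $g_j=\partial\log\bar\pi/\partial r_j$, which exists almost everywhere. For $f\in C_c^\infty(\mathbb R^K)$, integration by parts in $r_j$ gives
$$\bar E\big[(e_j\lambda_j-d_j-g_j)\,\partial_kf(Z)\big]=\frac{\sqrt n}K\sum_{i\ge j}\bar E\big[\lambda_j\,\partial_i\partial_kf(Z)\big].$$
There are no boundary terms, because the density of $\bar\mu$ decays exponentially. Divide by $\sqrt n\,y_j$, sum over $j\le k$, and then sum over $k$. We obtain the integration-by-parts identity in (6) with
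$$b_k=\frac1{\sqrt n}\sum_{j\le k}\frac{g_j}{y_j},\qquad\tau_{ik}=\int\frac\lambda y\,\chi_i\chi_k=\int(u+w)\chi_i\chi_k .$$
The sum defining $b_k$ is the derivative of $\log\bar\pi$ in the direction $\chi_k/y$. Hence $\max_k|b_k|\lesssim B/\sqrt n$.

*Step 3: the coupling.* Identify $V_K$ with $\mathbb R^K$ through an orthonormal basis. Let $\sigma$ have rows $\sqrt u\,\chi_k$, and let $A$ have rows $(\mathsf T_w\chi_k)/\sqrt u$. Then $(\sigma\sigma^\top)_{ik}=U(t_i\wedge t_k)$. By Lemma 2(ii), $\tau$ has the form required in (6).

Given $r$, each coordinate of $A\xi$ is centred Gaussian with standard deviation at most $C\|w\|_*$. So by (8),
$$\big[\max_k|(A\xi)_k|\big]_p\lesssim K^{1/p}\sqrt p\,s_n\lesssim(p+B)/\sqrt n .$$
Let $G_K$ be the linear interpolation of the values $W(U(t_k))$, $0\le k\le K$. The process $\Lambda-\tilde\Lambda$ is also linear on each bin. Proposition 1, applied with the maximum norm, therefore gives a coupling such that
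$$\|\sqrt n(\Lambda-\tilde\Lambda)-G_K\|_\infty\lesssim(p+B)/\sqrt n\tag{9}$$
outside an event of probability $n^{-10}$. By (4), the same holds for the posterior with $2n^{-10}$ in place of $n^{-10}$.

*Step 4: centering and time change.* Since $M_0$ is monotone, $\|M_0-m\|_1\le1/K$. Hence
$$|U(t_k)-U_0(t_k)|=\Big|\int\chi_k\lambda_0\Big(\frac{M_0}{m^2}-\frac1{M_0}\Big)\Big|\lesssim\frac1K .$$
A union bound gives $\max_k|W(U(t_k))-W(U_0(t_k))|\lesssim\sqrt{p/K}$ outside an event of probability $O(Ke^{-p})$. Combining this with (9) and Lemma 4(c) proves the second bound in (5), since $p/\sqrt n\lesssim\sqrt{p/K}$. ∎

### 6.5. Proof of Theorem 5

We may assume that $\zeta_n$ is smaller than any given constant depending on $\alpha,\beta,D$.

*The sampling distribution.* We reduce censored data to a uniform sample, as in [3]. Write $Y_i+2\delta_i$ as a nondecreasing function of a uniform variable. Then $W_n(\chi_k/m)$ is the integral, against the uniform empirical process $\alpha_n$, of a function whose total variation is bounded uniformly in $k$.

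By [13], there is a Brownian bridge $\mathbb B$ with $P(\sqrt n\|\alpha_n-\mathbb B\|_\infty>C\log n+x)\le Ce^{-cx}$ for all $x>0$. Integrating by parts, we see that outside an event of probability $O(n^{-2})$, the vector $(W_n(\chi_k/m))_k$ is within $Cp/\sqrt n$ of a centred Gaussian vector with the same covariance. This covariance is $\int\chi_i\chi_kM_0\lambda_0/m^2=U(t_i\wedge t_k)$.

The function $\Lambda_0$ is within $CK^{-1-\beta}$ of its linear interpolant. So Lemma 4(b) provides a copy $G_K'$ of $G_K$ such that, with probability $1-O(n^{-2})$,
$$\|\sqrt n(\tilde\Lambda-\Lambda_0)-G'_K\|_\infty\lesssim\zeta_n .\tag{10}$$

*Passing to $\Theta$ and to the posterior mean.* If $\Theta=\Lambda$, put $h=1$ and $\tilde\Theta=\tilde\Lambda$. If $\Theta=S$, put $h=-S_0$ and $\tilde\Theta=e^{-\tilde\Lambda}$. Outside an event of probability $n^{-10}$ we have $\|G_K\|_\infty\lesssim\sqrt p$, and likewise for $G'_K$. A Taylor expansion, with remainder $O(p/\sqrt n)$, turns (9) and (10) into
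$$\|\sqrt n(\Theta-\tilde\Theta)-hG_K\|_\infty\lesssim\zeta_n,\qquad\|\sqrt n(\tilde\Theta-\Theta_0)-hG'_K\|_\infty\lesssim\zeta_n .$$
For typical data, the first bound fails with conditional probability $O(n^{-10})$. By (4) and (7), $\|\Theta-\tilde\Theta\|_\infty$ has bounded posterior second moment. Take expectations in the first bound, using $EG_K=0$ and Cauchy–Schwarz on the exceptional event. This gives $\sqrt n\|\bar\Theta-\tilde\Theta\|_\infty\lesssim\zeta_n$.

Let $F$ be the distribution function of $\|hG_K\|_\infty$. Let $F_X$ be the posterior distribution function of $\sqrt n\|\Theta-\bar\Theta\|_\infty$, and let $F_0$ be the distribution function of $\sqrt n\|\Theta_0-\bar\Theta\|_\infty$ under $P_0$. We have shown that $F_0(t)$, and $F_X(t)$ for typical data, lie between $F(t-C\zeta_n)-1/n$ and $F(t+C\zeta_n)+1/n$.

*Anti-concentration.* We have
$$P\Big(\sup_{s\le C}|W(s)|\le t\Big)\le F(t)\le P(|h(1)G_K(1)|\le t)\lesssim t .$$
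Choose $t_*>0$, depending only on $\alpha$ and $D$, such that $F(3t_*)\le(1-\alpha)/2$. Marginals of log-concave functions are log-concave [17], so $\log F$ is concave. Its slope on $[t_*,\infty)$ is therefore at most $-2\log F(t_*/2)/t_*$. Hence $F$ is Lipschitz on $[t_*,\infty)$, uniformly in $K$ and $P_0$. It follows that $|F_0-F|$ and $|F_X-F|$ are at most $C'\zeta_n$ on $[2t_*,\infty)$.

Choose $q_\pm\ge3t_*$ with $F(q_\pm)=1-\alpha\pm2C'\zeta_n$. For typical data, $q_-\le\sqrt nR_n\le q_+$. The coverage thus lies between $F_0(q_-)-1/n$ and $F_0(q_+)+1/n$, and both are $1-\alpha+O(\zeta_n)$. ∎

## 7. Smooth wavelet priors: proof of Theorem 3

In this section put $\varepsilon=\sqrt{Kp/n}$ and $\eta=\sqrt{p/K}$. The assumptions imply $K\to\infty$ and
$$\varepsilon\asymp\varepsilon_n,\quad\eta\asymp\eta_n,\quad K^{-\beta}\lesssim\varepsilon,\quad K\varepsilon\lesssim1,\quad\sqrt n\,\varepsilon^2\lesssim\sqrt n\,\varepsilon/K=\eta .$$

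### 7.1. The weighted projection

We use the following standard properties of CDV spaces [9]. The space $V_K$ contains the constants, and it approximates $r_0$ within $CK^{-\beta}$ in supremum norm. It has an orthonormal basis $\phi_1,\dots,\phi_K$ such that $\phi_j$ is supported within $C/K$ of $t_j$ and $\|\phi_j\|_{BV}\lesssim\sqrt K$. Consequently, for $v\in V_K$,
$$\|v\|_\infty\lesssim\sqrt K\|v\|_2,\qquad\|v\|_{BV}\lesssim K\|v\|_1 .\tag{11}$$

Let $\omega=M_0\lambda_0$ and $\langle f,g\rangle_\omega=\int fg\,\omega$. The matrix $J=(\langle\phi_i,\phi_j\rangle_\omega)$ has bounded bandwidth and spectrum in $[c,C]$. By [10], the inverse of such a matrix satisfies $|(J^{-1})_{ij}|\le C'e^{-c'|i-j|}$, with constants depending only on these bounds. Let $\mathcal K$ be the integral operator with kernel
$$\mathcal K(s,t)=\sum_{i,j}(J^{-1})_{ij}\phi_i(s)\phi_j(t),\qquad|\mathcal K(s,t)|\lesssim Ke^{-c'K|s-t|}.$$
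It is bounded on $L^1$ and on $L^\infty$, uniformly in $K$.

The $\omega$-orthogonal projection onto $V_K$ is $Qf=\mathcal K(\omega f)$. Its boundedness on $L^\infty$ gives the first bound below. The second follows from $Q1=1$ and $\int|f(s+x)-f(s)|\,ds\le|x|\|f\|_{BV}$:
$$\|r_0-Qr_0\|_\infty\lesssim K^{-\beta},\qquad\|f-Qf\|_1\lesssim\|f\|_{BV}/K .\tag{12}$$

Define $\hat r\in V_K$ by requiring $\langle\hat r-r_0,v\rangle_\omega=W_n(v)/\sqrt n$ for all $v\in V_K$. Explicitly,
$$\hat r=Qr_0+n^{-1/2}\sum_{i,j}(J^{-1})_{ij}W_n(\phi_j)\phi_i .$$
By (3), $\max_j|W_n(\phi_j)|\lesssim\sqrt p$ for typical data. Hence $\|\hat r-r_0\|_\infty\lesssim\varepsilon$.

### 7.2. The remainder of the score

The derivative of $\ell_n$ at $r$ in a direction $v\in V_K$ is
$$-n\langle r-\hat r,v\rangle_\omega-n\langle\varrho(r),v\rangle,\qquad\varrho(r)=\bar Y(e^r-\lambda_0)-\omega(r-r_0).\tag{13}$$
By Lemma 3 and Taylor's formula, $|\varrho(r)|\lesssim\varepsilon^2+(r-r_0)^2e^{\|r-r_0\|_\infty}$. Write $v=r-\hat r$ and $x=\|v\|_2$. Using (11) and $\sqrt K\lesssim1/\varepsilon$, we get
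$$\|\varrho(\hat r)\|_\infty\lesssim\varepsilon^2,\qquad\|\varrho(r)\|_1\lesssim\varepsilon^2e^{Cx/\varepsilon}.\tag{14}$$

We now bound the tail of $x$ under $\bar\mu$. Since $B\|v\|_{BV}\lesssim pKx=n\varepsilon^2x$,
$$\Psi(v):=\log\frac{e^{\ell_n(r)}\bar\pi(r)}{e^{\ell_n(\hat r)}\bar\pi(\hat r)}=-n\int\bar Ye^{\hat r}(e^v-1-v)+O(n\varepsilon^2x).$$
For $x\le1/n$ this gives $\Psi(v)\ge-C$. For $x\ge\varepsilon$, the inequality $e^z-1-z\ge z^2/(2+|z|)$ and (11) give
$$\Psi(v)\le-\frac{cnx^2}{1+\sqrt Kx}+Cn\varepsilon^2x\le-c'n\varepsilon x .$$
So $\bar\mu$ is well defined. In polar coordinates, the density of $x$ on $[\varepsilon,\infty)$ is at most $CKn^Kx^{K-1}e^{-c'n\varepsilon x}$.

We have $Kn^Kx^{K-1}\le e^{Kp+Kx}$, with $Kp=n\varepsilon^2$ and $K=o(n\varepsilon)$. The density is therefore at most $Ce^{-c'n\varepsilon x/2}$ for $x\ge M'\varepsilon$, if $M'$ is a large constant. Since $p/\varepsilon=n\varepsilon/K=o(n\varepsilon)$, it follows that $[e^{Cx/\varepsilon}]_p\lesssim1$. By (14),
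$$\big[\|\varrho(r)\|_1\big]_p\lesssim\varepsilon^2 .\tag{15}$$

### 7.3. Coupling and conclusion

Let $Z=\sqrt n(r-\hat r)$, written in the basis $(\phi_j)$, and let $g\in V_K$ be the gradient of $\log\bar\pi$. By (11), $\|g\|_1\le\|g\|_2\lesssim BK\lesssim n\varepsilon^2$. Integration by parts and (13) give (6) with
$$\sigma=J^{-1/2},\qquad A=0,\qquad b=\mathcal K\big(g/\sqrt n-\sqrt n\,\varrho(r)\big).$$
Apply Proposition 1 with the $L^1$ norm and use (15). We obtain $Z'\sim N(0,J^{-1})$ such that, outside an event of probability $O(n^{-2})$,
$$\|Z-Z'\|_1\lesssim\sqrt n\,\varepsilon^2,\qquad\|Z'\|_\infty\lesssim\sqrt{Kp}=\sqrt n\,\varepsilon .$$
The second bound holds because the coordinates of $Z'$ have bounded variances. By (11), $\|Z-Z'\|_\infty\lesssim\sqrt n\,K\varepsilon^2\lesssim\sqrt n\,\varepsilon$. Hence $\|r-r_0\|_\infty\lesssim\varepsilon$, which gives the first bound in (5).

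Extend $v\mapsto\langle Z',v\rangle_\omega$ from $V_K$ to an isonormal Gaussian process $\mathbb W$ on $L^2(\omega)$. Then $G(t)=\mathbb W(\mathbf 1_{[0,t]}/M_0)$ has the required law. Put $f_k=\chi_k/M_0$ and $h_k=f_k-Qf_k$. We have $\|h_k\|_\infty\lesssim1$, and (12) gives $\|h_k\|_1+\|h_k\|_2^2\lesssim1/K$. Uniformly in $k$,
$$\begin{aligned}\sqrt n(\Lambda-\Lambda_0)(t_k)&=\sqrt n\langle f_k,r-r_0\rangle_\omega+O(\sqrt n\,\varepsilon^2)\\&=\sqrt n\langle Qf_k,r-r_0\rangle_\omega+O(\eta)\\&=\mathbb W(Qf_k)+W_n(Qf_k)+O(\eta).\end{aligned}$$
By (3), $\max_k|W_n(h_k)|\lesssim\eta$ for typical data. By a Gaussian union bound, $\max_k|\mathbb W(h_k)|\lesssim\eta$ outside an event of probability $O(n^{-2})$. So the last line equals $G(t_k)+W_n(f_k)+O(\eta)$. Lemma 3 now gives the second bound in (5). ∎

## 8. Lower bounds: proof of Theorem 4

Let $c_1=e^{-D}$, so that $\lambda_0/M_0\ge c_1$. For $\rho$ larger than a suitable constant $\rho_0\ge1$, set
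$$N=\Big\lceil\frac{4\rho^2}{c_1\log\rho}\Big\rceil,\qquad\vartheta=\frac\rho N\asymp\frac{\log\rho}\rho,\qquad\mathrm d_jx=x\Big(\frac jN\Big)-x\Big(\frac{j-1}N\Big).$$

*Claim.* Let $\mu$ be a law on paths. Let $\mathcal J\subset\{1,\dots,N\}$ have at least $N/2$ elements, let $s_j\in\{\pm1\}$, and put $H(x)=\max_{j\in\mathcal J}s_j\mathrm d_jx$. If $\mu(H\le\vartheta)\ge1/2$, then $d_{BL}(\mu,\mathcal L(G))\ge\vartheta/12$.

The increments $\mathrm d_jG$ are independent centred Gaussians with variances at least $c_1/N$. Also $2\vartheta\le\sqrt{(c_1/N)\log\rho}$. For large $\rho$, a standard Gaussian exceeds $\sqrt{\log\rho}$ with probability at least $1/\rho$. Hence
$$P(H(G)\le2\vartheta)\le e^{-N/(2\rho)}\le1/4 .$$
The function $F=\min\{\vartheta,(2\vartheta-H)_+\}$ has bounded Lipschitz norm at most $3$. Its mean is at least $\vartheta/2$ under $\mu$ and at most $\vartheta/4$ under $\mathcal L(G)$. This proves the claim.

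Now fix the data, and let $\mu$ be the posterior law of $x=\sqrt n(\Lambda-\hat\Lambda_n)$.

(a) Take $\rho=2(e^D+1)\sqrt n$. At least half of the indices satisfy $\mathrm d_j\hat\Lambda_n\le2(e^D+1)/N$. For these, monotonicity of $\Lambda$ gives $-\mathrm d_jx\le\vartheta$. Apply the claim with $s_j=-1$.

(b) Take $\rho=\rho_0(2+\sqrt n\,\varepsilon)$ and $z=\sqrt n(\Lambda_0-\hat\Lambda_n)$. If $\|\lambda-\lambda_0\|_\infty\le\varepsilon$, then $|\mathrm d_jx-\mathrm d_jz|\le\vartheta$ for all $j$. Apply the claim with signs such that $s_j\mathrm d_jz\le0$. No property of the centering has been used.

(c) Let $\mathrm d^2_kx=x(t_k)-2x((t_{k-1}+t_k)/2)+x(t_{k-1})$ and $z_k=-\sqrt n\,\mathrm d^2_k\hat\Lambda_n$. Under the posterior, $\Lambda$ is linear on each bin. So the function
$$F(x)=1\wedge\max_k|\mathrm d^2_kx-z_k|$$
vanishes $\mu$-almost surely. Its bounded Lipschitz norm is at most $5$, so $\Delta_n(\Pi)\ge EF(G)/5$.

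The variables $\mathrm d^2_kG$ are independent centred Gaussians with variances at least $c_1/K$. Among intervals of a given length, a centred Gaussian gives most mass to the centred one. Hence, for a standard Gaussian $\xi$,
$$P\Big(\max_k|\mathrm d^2_kG-z_k|\le\sqrt{c_1\log K/K}\Big)\le P(|\xi|\le\sqrt{\log K})^K\le1-c .$$
This gives $EF(G)\gtrsim\sqrt{\log K/K}$. By symmetry of $\mathrm d^2_1G$, we also have $EF(G)\ge(1\wedge|z_1|)/2$.

For $\lambda_0(t)=1+t^\beta$, we compute $\mathrm d^2_1\Lambda_0=(1-2^{-\beta})K^{-1-\beta}/(1+\beta)$. By Lemma 3, for typical data,
$$|z_1|\ge c\sqrt n\,K^{-1-\beta}-C\sqrt{\log n/K}.$$
If the first term on the right is at least twice the second, the bound through $z_1$ proves (c). Otherwise $\sqrt n\,K^{-1-\beta}\lesssim\sqrt{\log n/K}$, which implies $\log K\gtrsim\log n$, and the bound $\sqrt{\log K/K}$ proves (c). ∎

## 9. Supporting lemmas

### 9.1. Bounds on the data

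**Lemma 3.** *Let $K\le n/\log n$. For typical data,*
$$\|\bar Y-M_0\|_\infty+\|\hat\Lambda_n-\Lambda_0\|_\infty\lesssim\sqrt{p/n},\qquad\sup_t\big|\sqrt n(\hat\Lambda_n-\Lambda_0)(t)-W_n(\mathbf 1_{[0,t]}/M_0)\big|\lesssim p/\sqrt n ,$$
*and the oscillation of $\sqrt n(\hat\Lambda_n-\Lambda_0)$ on every $[t_{k-1},t_k]$ is at most $C\sqrt{p/K}$.*

*Proof.* The bound on $\bar Y$ is the Dvoretzky–Kiefer–Wolfowitz inequality. It implies $\bar Y(1)>0$, so that $\sqrt n(\hat\Lambda_n-\Lambda_0)(t)=W_n(\mathbf 1_{[0,t]}/\bar Y)$. The remaining claims follow by applying (3) to $1/\bar Y-1/M_0$, to $1/M_0$, and to each $\mathbf 1_{I_k}/M_0$. ∎

**Lemma 4.** *In the setting of Theorem 2 and with the notation of Section 6.4, the following hold for typical data.*

*(a) We have $y,\nu\asymp1$, and*
$$\|\tilde\lambda/y-u\|_*\lesssim\sqrt{p/n},\qquad\|\tilde\lambda-\lambda_0\|_\infty\lesssim\sqrt{Kp/n}+K^{-\beta}.$$

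*(b) $\max_k|\sqrt n(\tilde\Lambda-\Lambda_0)(t_k)-W_n(\chi_k/m)|\lesssim p/\sqrt n+\sqrt n\,K^{-1-\beta}$.*

*(c) $\max_k\sqrt n\,|(\tilde\Lambda-\hat\Lambda_n)(t_k)|\lesssim\sqrt{p/K}+\sqrt n\,K^{-1-\beta}$.*

*Proof.* (a) By Lemma 3, $\|y-m\|_\infty\lesssim\sqrt{p/n}$. For $\varphi\in\Phi$, the quantity $\langle(\nu-\nu^0)/m^2,\varphi\rangle$ is the centred average of the variables $\delta_i\varphi(Y_i)/m(Y_i)^2$. These have bounded variance and are bounded by $C\sqrt K$. Bernstein's inequality, a union bound over $\Phi$ and Lemma 2(i) give
$$\|(\nu-\nu^0)/m^2\|_*\lesssim\sqrt{p/n},\qquad\|\nu-\nu^0\|_\infty\lesssim\sqrt{Kp/n}.$$
In particular, $y,\nu\asymp1$ for small $\kappa$. The first displayed bound in (a) follows from
$$\tilde\lambda/y-u=\nu(y^{-2}-m^{-2})+(\nu-\nu^0)/m^2 .$$
The second follows because $\nu^0/m$ is a weighted average of $\lambda_0$ on each bin.

(b) Since $\tilde\Lambda(t_k)=\int(\chi_k/y)\,dN_n$,
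$$\sqrt n(\tilde\Lambda-\Lambda_0)(t_k)=W_n(\chi_k/y)+\sqrt n\int\chi_k(\bar Y-y)\lambda_0/y .$$
The function $\bar Y-y$ has integral zero on each bin, so we may subtract from $\lambda_0$ its bin averages in the last term. Monotonicity gives $\|\bar Y-y\|_1\le1/K$. Hence that term is $O(\sqrt n\,K^{-1-\beta})$.

It remains to replace $y$ by $m$ in $W_n(\chi_k/y)$. Let $y'$ be the predictable histogram with heights $y'_j=m_j+(\bar Y-M_0)(t_{j-1})$. For typical data, $|1/y'-1/m|\lesssim\sqrt{p/n}$. So (3) gives $\max_k|W_n(\chi_k/y'-\chi_k/m)|\lesssim p/\sqrt n$.

Next, $y'_j-y_j$ is the centred average of the variables $K\int_{I_j}\mathbf 1\{t_{j-1}\le Y_i<t\}\,dt$. These are bounded by $1$ and have variance at most $q_j=P_0(t_{j-1}\le Y<t_j)$. By Bernstein's inequality and $\sum_jq_j\le1$,
$$\sum_j|y_j-y'_j|\lesssim\sum_j\Big(\sqrt{q_jp/n}+p/n\Big)\lesssim\sqrt{Kp/n}.$$
By (3), $\max_j|W_n(\mathbf 1_{I_j})|\lesssim\sqrt{p/K}$. Multiplying the last two bounds gives $\max_k|W_n(\chi_k/y-\chi_k/y')|\lesssim p/\sqrt n$, which proves (b).

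(c) We have $\|1/m-1/M_0\|_2^2\lesssim\|m-M_0\|_1\le1/K$. So (3) gives $\max_k|W_n(\chi_k/m-\chi_k/M_0)|\lesssim\sqrt{p/K}$. Combine this with (b) and Lemma 3. ∎

### 9.2. Proof of Lemma 1

(i) Write $f_{lk}=\langle f,\psi_{lk}\rangle$. The wavelets of level $l$ have mean zero, $L^1$ norm $O(2^{-l/2})$, and supports with bounded overlap. Therefore
$$\sum_k|f_{lk}|\lesssim2^{-l/2}\|f\|_{BV},\qquad\max_k|f_{lk}|\lesssim2^{-l/2}\|f\|_\infty .$$
The same bounds are immediate for the finitely many coarse scaling functions. In the log-Lipschitz case, (P) thus holds with $B\lesssim\sum_l2^{-l/2}/\sigma_l$. In the Gaussian case, concavity gives
$$\log\pi(r)-\log\pi(r')\lesssim\sum_{l,k}\Big(1+\frac{|r'_{lk}|}{\sigma_l}\Big)\frac{|r_{lk}-r'_{lk}|}{\sigma_l}.$$
For $\|r'\|_\infty\le D+1$ and $\sigma_l\ge2^{-l/2}$, the ratio $|r'_{lk}|/\sigma_l$ is bounded. So the same bound on $B$ holds, and (i) follows.

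(ii), (iii) A regular density $f$ satisfies $\log f(z)-\log f(z')\le C|z-z'|$ for all $z\in\mathbb R$ and $|z'|\le2D+2$. In the log-concave case, this holds because the supergradients of $\log f$ are bounded on compact sets. For (ii), sum this inequality over the first log-height and the increments. For (iii), sum it over the $K$ log-heights. ∎
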